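\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\OPT}{\operatorname{opt}}
\newcommand{\Vol}{\operatorname{vol}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\tch}{\operatorname{tch}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Robust Online Algorithms for Dynamic Hypercube Packing without Amortization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many dynamic geometric packing problems have robust online algorithms if migration is amortized, so that the whole instance may be repacked from time to time. We study what is possible if the migration bound must hold for every single arrival and departure. For bin packing of axis-parallel hypercubes in any fixed dimension $d\ge2$, we give a deterministic algorithm with asymptotic competitive ratio $1+\epsilon$ and worst-case migration factor $(1/\epsilon)^{O(d\log d)}$. The previous scheme with worst-case migration handles only arrivals. The exponent is optimal up to a factor of $O(\log d)$: for fixed $d$, deterministic algorithms need migration $\Omega(1/\epsilon^{d})$. For dynamic strip packing of hypercubes, no deterministic algorithm has both a constant ratio and a constant worst-case migration factor. Here, for fixed $d$ and $\epsilon$, migration $\Theta(\log\OPT)$ is necessary and sufficient for asymptotic ratio $1+\epsilon$. Our algorithms rest on a new structure theorem that separates large from small hypercubes at a fixed threshold, polynomial in $\epsilon$, without a class of medium items.
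\end{abstract}

\section{Introduction}
A packing of a changing set of items can stay close to optimal only if items are moved. The \emph{migration factor} relates this effort to the change in the input. It is the volume that is moved, divided by the volume of the item that arrived or departed. An online algorithm is \emph{robust} if its migration factor depends on the desired accuracy but not on the instance.

This requirement has two readings. With \emph{amortized} migration, unused budget can be saved. Berndt, Dreismann, Grage, Jansen and Knof~\cite{BDGJK} showed that many packing problems are then as easy in the dynamic setting as they are offline. Their algorithm waits until an $\epsilon$-fraction of the volume has changed and then repacks everything. A tiny item may thus cause every other item to move. With \emph{worst-case} migration, each update has to pay for itself. A large item then stays where it is, however many tiny items come and go. Its position must be good for all of these possible futures at once.

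In one dimension, the space left by the large items in a bin can be used almost completely by small items. In two or more dimensions, this space may consist of thin cracks. Offline algorithms avoid the problem by looking at the whole instance and discarding a range of medium sizes that has little volume. In a dynamic instance this range changes over time, and it may lie at sizes that are exponentially small in $1/\epsilon$.

In this paper, we show that hypercubes need no such range. There is always a near-optimal packing in which almost all empty space consists of grid cells whose side is polynomial in $\epsilon$. We use this to obtain nearly tight bounds on the worst-case migration needed for dynamic Hypercube Bin Packing and Hypercube Strip Packing.

\subsection{Related Works}
Sanders, Sivadasan and Skutella~\cite{SSS} defined the migration factor in their study of makespan scheduling. The following results on packing are the closest to ours.
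\begin{itemize}
\item For one-dimensional Bin Packing without departures, Epstein and Levin~\cite{EL09} obtained ratio $1+\epsilon$ with worst-case migration exponential in $1/\epsilon$. Jansen and Klein~\cite{JK} reduced this to a polynomial. Berndt, Jansen and Klein~\cite{BJK} also allowed departures, and proved a lower bound of $\Omega(1/\epsilon)$. The optimal amortized factor is $\Theta(1/\epsilon)$~\cite{FFGGKRW}.
\item For Hypercube Bin Packing, Epstein and Levin~\cite{EL13} gave a robust scheme with worst-case migration that handles only arrivals. Berndt \emph{et al.}~\cite{BDGJK} handle departures, for both bins and strips, with amortized migration $O(1/\epsilon)$ in fixed dimension.
\item For Strip Packing of rectangles, Jansen, Klein, Kosche and Ladewig~\cite{JKKL} showed that constant worst-case migration cannot give a ratio below $4/3$. This led them to amortization. Their construction uses flat rectangles and does not apply to squares.
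\item In memory reallocation, intervals are maintained in a single container with spare capacity. See Farach-Colton \emph{et al.}~\cite{FKSW} and Jin~\cite{Jin}.
\end{itemize}
Offline approximation schemes for hypercubes are known for bins~\cite{BCKS}, strips~\cite{Harren} and the knapsack problem~\cite{JKLS}. Setting aside medium items is the standard first step in this area.

\subsection{Our Results}
All results concern deterministic algorithms, axis-parallel packings, asymptotic ratios and worst-case migration in dimension $d\ge2$.

For dynamic Hypercube Bin Packing, we achieve ratio $1+\epsilon$ with migration factor and additive term $(1/\epsilon)^{O(d\log d)}$ (Theorem~\ref{thm:bin}). For fixed $d$, migration $\Omega(1/\epsilon^d)$ is necessary even without departures (Theorem~\ref{thm:binlb}). Unlike the amortized factor, the worst-case factor must therefore have an exponent that grows with the dimension. We do not close the remaining gap between the exponents $d$ and $O(d\log d)$.

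For dynamic Hypercube Strip Packing, we achieve ratio $1+\epsilon$ with migration factor $(1/\epsilon)^{O(d\log d)}\log(\OPT+2)$ (Theorem~\ref{thm:strip}). Migration $\Omega(\log\OPT)$ is necessary for every constant ratio with a constant additive term (Theorem~\ref{thm:striplb}). Without departures, the logarithm disappears (Theorem~\ref{thm:static}). All algorithms run in polynomial time for fixed $d$ and $\epsilon$. The main new tool is the structure theorem (Theorem~\ref{thm:structure}).

\section{Worst-Case Migration for Hypercubes: A Framework}

\subsection{Preliminaries}
An item $i$ is a $d$-dimensional hypercube, or \emph{cube} for short, with rational side $s(i)\in(0,1]$ and volume $v(i)=s(i)^d$. Items are packed axis-parallel with disjoint interiors. The total volume of a set $I$ is $\Vol(I)$.

The instance is initially empty, and an \emph{update} is the arrival or departure of one item. An algorithm is \emph{$\rho$-competitive with additive term $c\ge0$} if its objective value after every update is at most $\rho\OPT(I)+c$, where $I$ is the current instance. An item \emph{migrates} if its bin or its position changes. The algorithm has \emph{worst-case migration factor $M$} if every update of an item $i$ migrates items of total volume at most $M\,v(i)$.

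For the algorithms we assume that $\epsilon\le1/8$ is a power of two and prove the ratio $1+O(\epsilon)$. The theorems follow by rescaling $\epsilon$. In the proofs, $O(\cdot)$ hides only absolute constants, and $\log$ is the binary logarithm. We set
\[
\Gamma=(1/\epsilon)^{d\log d},\qquad B=2^{22}d^3,\qquad U=4\log(2/\epsilon),
\]
and let $\delta$ be the largest power of two with $\delta\le\epsilon^2B^{-(U+1)}$. Since $B^U=(2/\epsilon)^{4\log B}$, we have $1/\delta=(1/\epsilon)^{O(\log d)}$ and $\delta^{-d}=\Gamma^{O(1)}$.

To treat bins and strips together, a \emph{bin} in this section is the box $[0,1]^{d-1}\times[0,H]$ with $H\in\{1,1/\epsilon\}$. The least number of such bins needed for $I$ is $\OPT_H(I)\ge\Vol(I)/H$. A \emph{dyadic cube} is a cube of the regular grid of side $2^{-j}$ in a bin, for some integer $j\ge0$.

\begin{definition}
A \emph{cell} is a dyadic cube of side $\delta$. It is \emph{touched} in a packing $P$ if its interior meets an item, and \emph{free} otherwise. Let $|P|$ be the number of non-empty bins and $\tch(P)$ the total volume of the touched cells. We define
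\[
\cost(P)=|P|+\tch(P)/H.
\]
Let $Z(I)$ be the infimum of $\cost(P)/R$ over all integers $R\ge1$ and all packings $P$ of $R$ copies of $I$.
\end{definition}

Every non-empty bin contributes between $1$ and $2$ to the cost. Removing or shrinking items does not increase the cost. Hence
\begin{equation}\label{eq:lip}
Z(I)\le Z(I\cup\{i\})\le Z(I)+2 .
\end{equation}

\subsection{The Structure Theorem}
Every packing of $I$ has cost at least $\OPT_H(I)+\Vol(I)/H$. We will show that $Z(I)$ exceeds this bound only slightly. For this we need to measure how fragmented the empty space is.

\begin{definition}
A \emph{pool} is a countable family of empty dyadic cubes with disjoint interiors, possibly in different bins. Its \emph{roughness} is $\sum_Q\Vol(Q)/\sqrt{\ell(Q)}$, where $\ell(Q)$ is the side of $Q$. A pool \emph{covers} a region if its union equals the region up to a set of measure zero.
\end{definition}

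In a pool of roughness $\Psi$, the cubes of side less than $x$ have total volume at most $\sqrt{x}\,\Psi$. The next lemma bounds the roughness of a Whitney-type decomposition.

\begin{lemma}\label{lem:whitney}
Let a bin contain items of sides $a_1,\dots,a_n\ge\sigma$, where $0<\sigma\le1$, and let $F$ be its empty volume. Then its empty space is covered by a pool of roughness at most
\[
2\sqrt{d/\sigma}\,\Bigl(F+10\,\sigma\sum_j a_j^{d-1}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\lambda$ be the power of two in $(\sigma/(4d),\sigma/(2d)]$ and let $A=\sum_ja_j^{d-1}$. Take all empty dyadic cubes of side $\lambda$. For each $i\ge1$, add the empty dyadic cubes of side $\lambda2^{-i}$ whose parent cube is not empty. This pool covers the empty space.

A cube added for index $i$ lies within $\ell_\infty$-distance $x=\lambda2^{1-i}$ of some item. As $2dx\le a_j$, we have
\[
(a_j+2x)^d-a_j^d\le a_j^d\bigl(e^{2dx/a_j}-1\bigr)\le4dx\,a_j^{d-1}.
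\]
The cubes of index $i$ thus have total volume at most $8d\lambda2^{-i}A$. The roughness is at most
\[
\lambda^{-1/2}\Bigl(F+8d\lambda A\sum_{i\ge1}2^{-i/2}\Bigr)\le\lambda^{-1/2}(F+20d\lambda A)\le2\sqrt{d/\sigma}\,(F+10\sigma A).\qedhere
\]
\end{proof}

The key property of roughness is that filling a cube with much smaller equal items does not increase it.

\begin{lemma}\label{lem:fill}
Let $Q$ be an empty dyadic cube of side $\ell\ge16d^2s$. Place $\lfloor\ell/s\rfloor^d$ items of side $s$ as a grid in a corner of $Q$. Then the rest of $Q$ is covered by a pool whose roughness is at most that of $\{Q\}$.
\end{lemma}
\begin{proof}
Scale $Q$ to $[0,1]^d$. The items fill $[0,a]^d$ with $1-a<1/(16d^2)$. Let $a_i=\lceil2^ia\rceil/2^i$, so that $a_0=1$ and $a_i\to a$. The region $[0,a_{i-1}]^d\setminus[0,a_i]^d$ consists of dyadic cubes of side $2^{-i}$ and has volume at most $d2^{-i}$. It is non-empty only if $a_i<1$, which requires $2^{-i}\le1-a$. These cubes together have roughness at most
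\[
\sum_{i:\,2^{-i}<1/(16d^2)}d\,2^{-i/2}\le\frac{d}{4d\,(1-2^{-1/2})}<1.\qedhere
\]
\end{proof}

The idea of the following proof is to take all items below some size out of a bin and to reinsert them in grids. The freed space is useful only for items well below that size, so the largest removed items must go elsewhere. We therefore treat only a small fraction of the bins in this way at the first scale. The space freed there allows us to treat more bins at a later scale, and so on. The treated fraction grows geometrically, and $O(\log(1/\epsilon))$ scales suffice.

\begin{theorem}\label{thm:structure}
Every finite set $I$ of items satisfies $Z(I)\le(1+5\epsilon)\OPT_H(I)+\Vol(I)/H$.
\end{theorem}
\begin{proof}
We may assume $N=\OPT_H(I)\ge1$. An item has \emph{class} $j\ge1$ if its side lies in $(B^{-j},B^{1-j}]$. Let $v_j$ be the total volume of class $j$ divided by $NH$. For $k\ge0$, let
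\[
f_k=1+\epsilon-\sum_{j\le k}v_j .
\]
This sequence is non-increasing and lies in $[\epsilon,2]$. We call an index $u\ge1$ \emph{calm} if
\[
f_u\le2^{k-u}f_k\ \text{ for all }k>u\qquad\text{and}\qquad f_j\le2^{u-j}f_u\ \text{ for all }0\le j<u.
\]

\begin{claim}
At least $2\log(2/\epsilon)$ of the indices $1,\dots,U$ are calm.
\end{claim}
\begin{proof}
This is the usual rising-sun argument. Take the smallest $u\le U$ that violates the first condition, with witness $k$, and repeat among the indices that are at least $k$. The resulting intervals $[u,k)$ are disjoint and contain all violating indices. From $u$ to $k$, the value $\log f$ drops by more than $k-u$. Its total drop is at most $\log(2/\epsilon)$, so at most $\log(2/\epsilon)$ indices violate the first condition. Scanning from $U$ downwards gives the same bound for the second condition.
\end{proof}

\emph{Cutting the bins.} We define weights $w_u$ and their partial sums $W_u=w_1+\dots+w_u$, with $W_0=0$. If $u$ is calm, let
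\[
w_u=\min\{(\epsilon+W_{u-1})/2,\ 1-W_{u-1}\}.
\]
Otherwise let $w_u=0$. Until the sum reaches $1$, every calm index multiplies $\epsilon+W$ by $3/2$. As $\epsilon\,(3/2)^{2\log(2/\epsilon)}\ge2$, the claim gives $W_U=1$.

Choose $R$ such that $\epsilon R$ and all $w_uR$ are integers, and take $R$ copies of an optimal packing of $I$. For each $u$, we \emph{cut} $w_uR$ of the copies \emph{at $u$}: we remove their items of class greater than $u$ and leave the other items in place. Every copy is cut exactly once. We also add $4\epsilon RN$ empty bins. Until the final count, all volumes and roughness values are divided by $RNH$.

The copies cut at $u$ have empty volume $w_u(f_u-\epsilon)$. We apply Lemma~\ref{lem:whitney} with $\sigma=B^{-u}$ to each of their bins. An item of class $j\le u$ and side $a$ satisfies $\sigma a^{d-1}\le B^{j-u}a^d$. For calm $u$ we have $v_j\le f_{j-1}\le2^{u-j+1}f_u$, and thus $\sum_{j\le u}B^{j-u}v_j\le3f_u$. The empty space of these copies is therefore covered by a pool $\mathcal Q_u$ of roughness at most
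\begin{equation}\label{eq:rough}
62\sqrt d\,B^{u/2}w_uf_u .
\end{equation}

\emph{Reinserting the items.} We maintain a working pool. Initially it consists of the unit cubes of the added bins, so its volume and its roughness are $4\epsilon$. We process the classes $k=2,3,\dots$ in this order. Before class $k\ge3$, we add $\mathcal Q_{k-2}$ to the working pool.

For each side length $s$ of class $k$, we repeat the following step while removed items of side $s$ remain. Choose a cube of side $\ell\ge16d^2s$ in the working pool. If at least $\lfloor\ell/s\rfloor^d$ items of side $s$ remain, fill the cube as in Lemma~\ref{lem:fill} and replace it by the pool that covers its rest. Otherwise, put the remaining items of side $s$ into one \emph{extra} bin. This creates at most $|I|$ extra bins in total.

\begin{claim}
The required cube always exists.
\end{claim}
\begin{proof}
Consider a step in class $k$ and write $W=W_{k-2}$. The removed items of classes up to $k$ have volume $\sum_{u\le k-1}w_u(f_u-f_k)$. Hence the volume of the working pool is at least
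\[
4\epsilon+\sum_{u\le k-2}w_u(f_u-\epsilon)-\sum_{u\le k-1}w_u(f_u-f_k)\ \ge\ 3\epsilon+Wf_k-w_{k-1}(f_{k-1}-f_k).
\]
If $w_{k-1}>0$, then $k-1$ is calm and $f_{k-1}-f_k\le f_k$. The subtracted term is thus at most $(\epsilon+W)f_k/2\le\epsilon+Wf_k/2$. So the pool has volume at least $2\epsilon+Wf_k/2$.

We have $16d^2s\le16d^2B^{1-k}$. By Lemma~\ref{lem:fill} and \eqref{eq:rough}, the pool cubes of side less than $16d^2s$ have volume at most
\[
4dB^{(1-k)/2}\Bigl(4\epsilon+62\sqrt d\sum_{u\le k-2}B^{u/2}w_uf_u\Bigr).
\]
For calm $u\le k-2$ we have $B^{(u+1-k)/2}f_u\le2(2/\sqrt B)^{k-u-1}f_k\le4f_k/\sqrt B$. As $\sqrt B=2048\,d^{3/2}$, the displayed volume is at most
\[
\bigl(16d\epsilon+992\,d^{3/2}Wf_k\bigr)/\sqrt B\le\epsilon+Wf_k/2.
\]
This is less than the volume of the pool, so some cube is large enough.
\end{proof}

\emph{The final count.} When all items are placed, we add the remaining pools $\mathcal Q_u$. The working pool now covers all empty space outside the extra bins. Its roughness is at most $4\epsilon+124\sqrt d\,B^{U/2}\le B^{(U+1)/2}$. Its cubes of side less than $\delta$ thus have volume at most $\sqrt\delta\,B^{(U+1)/2}\le\epsilon$. All its other cubes consist of free cells. Undoing the normalization, we have a packing $P$ of $R$ copies of $I$ with
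\[
|P|\le(1+4\epsilon)RN+|I|,\qquad\tch(P)\le R\Vol(I)+\epsilon RNH+|I|H.
\]
Dividing $\cost(P)$ by $R$ and letting $R\to\infty$ proves the theorem.
\end{proof}

\subsection{Large Items}
An item is \emph{large} if its side exceeds $\tau=\epsilon^2\delta/(2d)$, and \emph{small} otherwise. Let $I_L$ be the set of large items. A bin holds at most $q=\lceil H/\tau^d\rceil$ of them. We set $m=(16q/\epsilon)^2$ and $r=16m/\epsilon$. The numbers $q$, $m$ and $r$ are all $\Gamma^{O(1)}$.

We pack the large items by local search on the cost. The analysis uses two familiar ideas. Random samples represent a bin packing instance well~\cite{BBS}, and two similar sorted lists can be matched after a shift~\cite{FL}.

\begin{lemma}\label{lem:local}
Let $P$ be a packing of $I_L$ with $(1-\epsilon)\cost(P)>Z(I_L)+m$. Then the items of at most $r$ bins of $P$ can be repacked so that the cost drops by at least $4$.
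\end{lemma}
\begin{proof}
For some $R$ there is a packing $P^*$ of $R$ copies of $I_L$ with $\cost(P^*)\le(1-\epsilon)R\cost(P)$. Let $p=m/\cost(P)<1$. Form a set $S$ by choosing each non-empty bin of $P$ independently with probability $p$. Form $S^*$ from $P^*$ in the same way with probability $p/R$. Then
\[
\E\cost(S)=m,\qquad\E\cost(S^*)\le(1-\epsilon)m,\qquad\E|S|,\ \E|S^*|\le m,\qquad\E|S|^2\le2m^2.
\]

Let $n_S(x)$ and $n_{S^*}(x)$ count the items of side at least $x$ in the two samples. They have the same expectation for every $x$. Let $D=\max_{x>0}(n_S(x)-n_{S^*}(x))\ge0$. The $(j+D)$-th largest item of $S$ is no larger than the $j$-th largest item of $S^*$ and can take its place. We give each of the $D$ largest items of $S$ its own bin. This repacks $S$ and saves at least
\[
G=\cost(S)-\cost(S^*)-2D.
\]

To bound $D$, fix $j\le q$ and sort the bins of $P$ with at least $j$ items by their $j$-th largest item. The bins whose $j$-th largest item has side at least $x$ form a prefix of this order. The number of sampled bins in a prefix, minus its expectation, is a martingale in the length of the prefix. Its final variance is at most $m$. By Doob's $L^2$ inequality, its maximum absolute value has expectation at most $2\sqrt m$. Summing over $j$ gives
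\[
\E\max_x|n_S(x)-\E n_S(x)|\le2q\sqrt m.
\]
The same holds for $S^*$. Hence $\E D\le4q\sqrt m$ and $\E G\ge\epsilon m-8q\sqrt m=\epsilon m/2$.

It follows that $\E[G-\epsilon|S|^2/(8m)]\ge\epsilon m/4\ge4$. Some outcome therefore has $G\ge4+\epsilon|S|^2/(8m)$. Since $G\le2|S|$, this outcome has $|S|\le16m/\epsilon=r$.
\end{proof}

The algorithm $\mathsf A_{\mathrm{large}}$ puts an arriving large item into a new bin and takes a departing one out of its bin. It then looks for at most $r$ bins whose repacking saves at least $4$. If there are such bins, it performs one such repacking.

\begin{theorem}\label{thm:large}
The algorithm $\mathsf A_{\mathrm{large}}$ opens, closes or changes $O(r)$ bins per update. Its packing $P$ always satisfies
\[
|P|\le(1+11\epsilon)\OPT_H(I_L)+2m,\qquad\tch(P)\le\Vol(I_L)+11\epsilon H\OPT_H(I_L)+2mH.
\]
It runs in polynomial time for fixed $d$ and $\epsilon$.
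\end{theorem}
\begin{proof}
The repacked bins cost at most $2r$, so they are replaced by at most $2r$ bins.

We show by induction that $\Delta=(1-\epsilon)\cost(P)-Z(I_L)$ is at most $m$ after every update. By \eqref{eq:lip}, inserting or removing the item raises $\Delta$ by at most $2$. If $\Delta$ then exceeds $m$, Lemma~\ref{lem:local} provides a repacking, which lowers $\Delta$ by at least $4(1-\epsilon)\ge2$. With Theorem~\ref{thm:structure} we obtain
\[
|P|+\tch(P)/H\le(1+2\epsilon)(Z(I_L)+m)\le(1+11\epsilon)\OPT_H(I_L)+\Vol(I_L)/H+2m.
\]
Both bounds follow, since $|P|\ge\OPT_H(I_L)$ and $\tch(P)\ge\Vol(I_L)$.

There are polynomially many sets of at most $r$ bins, each with at most $rq$ items. For each item we guess its new bin and a box of cells that contains it. For each pair of items in the same bin we guess a separating coordinate and their order in it. The number of guesses depends only on $d$ and $\epsilon$, and each guess is checked by a linear program.
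\end{proof}

\subsection{Small Items}
From now on, cells are called touched or free with respect to the large items only. The small items will go into free cells.

We first group the small items into cubes whose sides are powers of two, using types similar to those of Epstein and van Stee~\cite{EvS}. For a small item of side $s$, let $\ell$ be the power of two in $[ds/\epsilon,2ds/\epsilon)$ and let $z=\lfloor\ell/s\rfloor\in[d/\epsilon,2d/\epsilon)$. The \emph{type} of the item is $(\ell,z)$. A \emph{page} of this type is a cube of side $\ell$, divided into $z^d$ equal slots for items of the type.

We keep at most one non-full page per type. An arriving item goes into this page, which is created if necessary. A departure from a full page is repaired with an item from the non-full page, if there is one. Empty pages are deleted. An update of a small item $i$ thus moves at most one item and creates or deletes at most one page. Each of these has volume at most $(2d/\epsilon)^dv(i)$.

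Every page has side at most $\epsilon\delta$ and hence volume at most $\epsilon^2\delta^d$. One page of each possible side has total volume at most $2\epsilon^2\delta^d$. The non-full pages therefore have volume at most $2d\epsilon\delta^d\le1$. A full page is filled to a fraction of at least $(z/(z+1))^d\ge1-\epsilon$. The total volume $V$ of all pages thus satisfies
\begin{equation}\label{eq:pages}
V\le\Vol(I\setminus I_L)/(1-\epsilon)+1 .
\end{equation}

A \emph{container} is a dyadic cube of side at least $\delta$ in which pages are stored as dyadic subcubes. The next lemma is the dyadic version of a folklore rule for memory reallocation (see~\cite{FKSW}).

\begin{lemma}\label{lem:container}
If pages fill at most a $(1-\epsilon)$-fraction of a container, then a new page of volume $v$ can be inserted by moving pages of volume at most $\epsilon^{-d}v$.
\end{lemma}
\begin{proof}
Let $\ell$ be the side of the new page. Starting from the container, repeatedly pass to a least filled of the $2^d$ subcubes, until a cube $Q$ of side $\ell/\epsilon\le\delta$ is reached. Its empty volume is at least $\epsilon(\ell/\epsilon)^d\ge v$. No page contains $Q$, so every page that meets its interior lies inside it.

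Repack these pages and the new page into $Q$ in order of non-increasing side. At each step, the occupied region is a union of dyadic cubes of the current side and is not all of $Q$. Hence the next page fits.
\end{proof}

A \emph{zone} is a finite set of free cells together with a set of pages to be stored in them. A zone with $h\ge1$ cells is \emph{admissible} if its pages have volume at most $(1-2\epsilon)h\delta^d+\epsilon^2\delta^d$. A zone without cells is admissible if it has no pages.

\begin{lemma}\label{lem:zone}
Consider a zone that is admissible after every update. Its pages can be kept in its cells with the following guarantee. If an update adds or removes pages of total volume $x$ and cells of total volume $y$, then it migrates volume $O(\epsilon^{-d}(x+y))$.
\end{lemma}
\begin{proof}
We keep the assignment \emph{balanced}: for each side $\ell$, the numbers of pages of side $\ell$ in any two cells differ by at most one. The load of a cell then exceeds the average by at most $2\epsilon^2\delta^d$. In an admissible zone it is thus at most $(1-2\epsilon+3\epsilon^2)\delta^d\le(1-\epsilon)\delta^d$.

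We compute the new assignment in three steps.
\begin{enumerate}
\item Delete the leaving pages one by one. If a deletion destroys the balance, replace the page by one of the same side from a cell with the most such pages.
\item Add the new cells one by one. For each side, move pages into the new cell, always from a cell with the most such pages, until the balance is restored. The zone stays admissible, so the new cell receives volume at most $\delta^d$.
\item Drop the removed cells, each of which holds volume at most $\delta^d$. Assign their pages and the entering pages one by one, each to a cell with the fewest pages of its side.
\end{enumerate}
The result is balanced, and pages of volume at most $x+y$ have received a new cell. We take out all pages that leave their cell and then insert the pages into their new cells with Lemma~\ref{lem:container}.
\end{proof}

It remains to decide which pages go into which zone. As in~\cite{BJK}, larger objects get priority, so that an update displaces only objects that are no larger than the updated one. Sort the pages by non-increasing side, breaking ties by creation time. For $T\ge0$, let $\Pi(T)$ be the longest prefix of volume at most $T$.

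\begin{lemma}\label{lem:prefix}
\begin{enumerate}[label=(\alph*)]
\item If $\Pi(T)$ does not contain all pages, its volume exceeds $T-\epsilon^2\delta^d$.
\item If $T$ changes by $y$, then pages of volume at most $y+1$ enter or leave $\Pi(T)$.
\item If a page of volume $v$ is created or deleted, then other pages of volume at most $2v$ enter or leave $\Pi(T)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because the next page does not fit, and (b) follows from (a).

For (c), consider a creation. No old page enters the prefix. The pages that leave come after the new page, so the first of them has volume at most $v$. The old pages up to and including this first one have volume more than $T-v$. The other leaving pages therefore have total volume less than $v$. A deletion is the reverse of a creation.
\end{proof}

\section{Hypercube Bin Packing}
In the dynamic \emph{$d$-dimensional Hypercube Bin Packing} problem, the items are packed into unit cubes, and we minimize the number of non-empty bins. We set $H=1$, so that $\OPT=\OPT_H$. We combine three ingredients:
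\begin{enumerate}[label=\roman*)]
\item the algorithm $\mathsf A_{\mathrm{large}}$ for the large items;
\item one zone for the pages that fit between the large items;
\item a one-dimensional algorithm for all other pages.
\end{enumerate}
For the third ingredient we use the following known result.

\begin{theorem}[Berndt, Jansen and Klein~\cite{BJK}]\label{thm:bjk}
There is a deterministic algorithm for one-dimensional Bin Packing with arrivals and departures that uses at most $(1+\epsilon)\OPT+(1/\epsilon)^{O(1)}$ bins, has worst-case migration factor $O(\epsilon^{-4}\log(1/\epsilon))$, and runs in polynomial time.
\end{theorem}

Let $P$ be the packing of $\mathsf A_{\mathrm{large}}$. The zone consists of all free cells in the non-empty bins of $P$, which have volume $|P|-\tch(P)$. It stores the pages of $\Pi(T)$ for
\[
T=(1-2\epsilon)\bigl(|P|-\tch(P)\bigr),
\]
and is thus admissible. When a bin of $P$ changes, we treat its old free cells as removed and its new free cells as added.

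The other pages are \emph{surplus} pages and go into separate bins. We hand a surplus page of volume $v$ to the algorithm of Theorem~\ref{thm:bjk} as an item of size $v/(1-\epsilon)$. Each of its bins then holds pages of volume at most $1-\epsilon$. We realize its decisions by taking out the pages that leave a bin and inserting them into their new bins with Lemma~\ref{lem:container}.

\begin{theorem}\label{thm:bin}
For every $d\ge2$ and $0<\epsilon\le1/2$, there is a deterministic $(1+\epsilon)$-competitive algorithm for dynamic $d$-dimensional Hypercube Bin Packing whose worst-case migration factor and additive term are $(1/\epsilon)^{O(d\log d)}$. It runs in polynomial time for fixed $d$ and $\epsilon$.
\end{theorem}
\begin{proof}
\emph{Migration factor.} An update of a small item $i$ leaves $P$ and $T$ unchanged. By Lemma~\ref{lem:prefix}(c), the pages that enter or leave the zone or the surplus have volume $O((2d/\epsilon)^dv(i))$. Lemmas~\ref{lem:container} and~\ref{lem:zone} and Theorem~\ref{thm:bjk} multiply this by $O(\epsilon^{-d-5})$. The migrated volume is $\Gamma^{O(1)}v(i)$.

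An update of a large item $i$ changes $O(r)$ bins of $P$. So it moves large items of volume $O(r)$, exchanges cells of volume $O(r)$, and changes $T$ by $O(r)$. By Lemma~\ref{lem:prefix}(b), pages of volume $O(r)$ pass between the zone and the surplus. The migrated volume is $O(\epsilon^{-d-5}r)$. This is $\Gamma^{O(1)}v(i)$, because $v(i)>\tau^d$.

\emph{Competitiveness.} If there are no surplus pages, we use $|P|$ bins, and Theorem~\ref{thm:large} gives the bound. Otherwise, by Lemma~\ref{lem:prefix}(a), the surplus has volume $X\le V-T+1$. Its one-dimensional items have size at most $\epsilon$, so Next Fit would pack them into $X/(1-\epsilon)^2+1$ bins. Hence the surplus occupies at most $(1+O(\epsilon))X+(1/\epsilon)^{O(1)}$ bins. We also have $X\le V=O(\OPT(I)+1)$. The total number of bins is at most
\begin{align*}
|P|+V-T+O(\epsilon)\OPT(I)+\Gamma^{O(1)}
&\le\tch(P)+2\epsilon|P|+V+O(\epsilon)\OPT(I)+\Gamma^{O(1)}\\
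&\le\Vol(I)+O(\epsilon)\OPT(I)+\Gamma^{O(1)},
\end{align*}
where the last step uses Theorem~\ref{thm:large} and \eqref{eq:pages}. Finally, $\Vol(I)\le\OPT(I)$.

All operations on pages take polynomial time, so the running time follows from Theorems~\ref{thm:large} and~\ref{thm:bjk}.
\end{proof}

As far as we know, this is the first robust scheme for hypercubes that handles departures with worst-case migration. We are also not aware of an earlier worst-case bound polynomial in $1/\epsilon$, even for squares without departures.

\subsection*{A Lower Bound}
We follow the two-phase pattern of the one-dimensional bound in~\cite{BJK}. The first phase forces thin cracks. The second phase sends cubes that are too wide for the cracks and too small to pay for removing them.

\begin{theorem}\label{thm:binlb}
Let $d\ge2$ and $0<\epsilon\le4^{-d}/20$. Every deterministic $(1+\epsilon)$-competitive algorithm for $d$-dimensional Hypercube Bin Packing has worst-case migration factor at least $(12\cdot4^d\epsilon)^{-d}$. This holds for every constant additive term and even without departures.
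\end{theorem}
\begin{proof}
Let $K=4k+2$ be the largest integer of this form with $K<4^{-d}/\epsilon$. Then $K\ge16$ and $K\ge4^{-d}/(2\epsilon)$. Scale the bins to side $K$, and let $a=2k+2$ and $b=2k-1$. Note that $a>K/2$, $b>K/3$ and $a+b=K-1$. Suppose that an algorithm has additive term $c$ and migration factor
\[
M<(12\cdot4^d\epsilon)^{-d}\le(K/6)^d\le(b/2)^d.
\]

Let $N$ be a multiple of $2^d$. First, $N$ cubes of side $a$ and $(2^d-1)N$ cubes of side $b$ arrive. They fit into $N$ bins, with one $a$-cube in one corner and $b$-cubes in all other corners. The algorithm thus uses at most $(1+\epsilon)N+c$ bins.

Each of these cubes has a point of $\{K/3,2K/3\}^d$ in its interior, so a bin holds at most $2^d$ of them. Hence at most $2^d(\epsilon N+c)$ of the used bins hold fewer than $2^d$ cubes. The $a$-cubes lie in distinct bins. So at least $N/2-2^dc$ bins hold one $a$-cube and $2^d-1$ cubes of side $b$.

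In such a bin, every cube contains exactly one of the $2^d$ points in its interior. Consider the $a$-cube and the $b$-cube whose points differ only in the first coordinate. In each other coordinate, their projections both lie in $[0,2K/3]$ or both lie in $[K/3,K]$. They therefore overlap in length at least $a+b-2K/3\ge K/4$. A line parallel to the first axis that passes through both cubes has only length $1$ left. A fraction of at least $(K/4)^{d-1}/K^d=4^{1-d}/K$ of the bin can thus not be covered by cubes of side $2$.

Now cubes of side $2$ arrive until the total volume equals that of $2N$ bins. The optimum is then $2N$. Indeed, put each $a$-cube into a corner of its own bin, and do the same with blocks of $2^d$ cubes of side $b$. This uses fewer than $2N$ bins. Since $K$, $a$ and $2b$ are even, cubes of side $2$ tile all remaining space in $2N$ bins.

As $2^dM<b^d$, the algorithm cannot move any cube of the first phase. Comparing its empty volume with its guarantee gives
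\[
2\epsilon N+c\ge(N/2-2^dc)\,4^{1-d}/K.
\]
For $N\to\infty$ this yields $K\ge4^{-d}/\epsilon$, a contradiction.
\end{proof}

In fixed dimension, amortized migration $O(1/\epsilon)$ suffices~\cite{BDGJK}. The two models are therefore separated already for squares.

\subsection*{Rectangles}
For two-dimensional Bin Packing of rectangles, amortized migration gives ratio $1.405+\epsilon$~\cite{BDGJK}. This guarantee has no worst-case counterpart, so some restriction on the shapes is needed in Theorem~\ref{thm:bin}. To see this, it suffices to combine Yao's instance~\cite{Yao} with the flat items of~\cite{JKKL}.

\begin{remark}
For rectangles without rotations, every deterministic $\rho$-competitive algorithm with a constant worst-case migration factor $M$ has $\rho\ge3/2$.
\end{remark}
\begin{proof}
Fix an integer $k>4M$ and a multiple $N$ of $6$. Three batches of rectangles arrive, with widths $19/126$, $43/126$ and $64/126$. Batch $j$ consists of $Nk^j$ rectangles of height $k^{-j}$. No rectangle can move after its batch has ended. The optima after the three batches are at most $N/6$, $N/2$ and $N$.

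Let $x_j$ be the total measure of the horizontal lines in the bins that meet batch $j$ but no earlier batch. The algorithm uses at least $x_1+\dots+x_j$ bins after batch $j$. Give the rectangles of the three batches weights $1$, $2$ and $2$. A line counted in $x_1$, $x_2$ or $x_3$ meets weight at most $6$, $4$ or $2$, respectively. Thus $5N\le6x_1+4x_2+2x_3\le2\rho(N/6+N/2+N)+6c$, where $c$ is the additive term. Let $N\to\infty$.
\end{proof}

\section{Hypercube Strip Packing}
In the dynamic \emph{$d$-dimensional Hypercube Strip Packing} problem, the items are packed into $[0,1]^{d-1}\times[0,\infty)$, and we minimize the height of the packing. Now $\OPT(I)\ge\Vol(I)$ denotes the optimal height.

We set $H=1/\epsilon$ and divide the strip into \emph{slabs} of height $H$, numbered from the bottom. Group the items of an optimal packing by the interval $[(j-1)(H-1),j(H-1))$ that contains the height of their bottom face. Each group fits into one slab, so
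\begin{equation}\label{eq:slabs}
H\OPT_H(I)\le\OPT(I)/(1-\epsilon)+H .
\end{equation}

We run $\mathsf A_{\mathrm{large}}$ and keep the bins of its packing $P$ in slabs $1,\dots,|P|$. After an update, the unchanged bins in these slabs stay in place. The other $O(r)$ bins go into the vacant slabs among them. So $O(r)$ slabs change. All cells of higher slabs are free.

Let $n_0=0$ and $n_j=\lceil(1+\epsilon)^j\rceil$ for $j\ge1$. Zone $j$ consists of the free cells in slabs $n_{j-1}+1,\dots,n_j$. Let $T_j$ be $1-2\epsilon$ times the volume of the free cells in slabs $1,\dots,n_j$. Zone $j$ stores the pages of $\Pi(T_j)\setminus\Pi(T_{j-1})$. It is admissible by Lemma~\ref{lem:prefix}(a), and we maintain it with Lemma~\ref{lem:zone}.

\begin{theorem}\label{thm:strip}
For every $d\ge2$ and $0<\epsilon\le1/2$, there is a deterministic $(1+\epsilon)$-competitive algorithm for dynamic $d$-dimensional Hypercube Strip Packing with additive term $(1/\epsilon)^{O(d\log d)}$. An update of an item $i$ that results in the instance $I$ migrates volume at most $(1/\epsilon)^{O(d\log d)}\log(\OPT(I)+2)\,v(i)$. The algorithm runs in polynomial time for fixed $d$ and $\epsilon$.
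\end{theorem}
\begin{proof}
Let $Y=\tch(P)+V/(1-2\epsilon)$. By Theorem~\ref{thm:large}, \eqref{eq:pages} and \eqref{eq:slabs},
\begin{equation}\label{eq:Y}
\max\{Y,\ H|P|\}\le(1+O(\epsilon))\OPT(I)+\Gamma^{O(1)}.
\end{equation}
Let $J\ge1$ be minimal with $n_JH\ge Y$. Then $T_J\ge(1-2\epsilon)(n_JH-\tch(P))\ge V$, so all pages lie in the first $J$ zones.

\emph{Migration factor.} We have $J=O(\epsilon^{-1}\log(Y+2))\le\Gamma^{O(1)}\log(\OPT(I)+2)$. The same bound holds before the update, since the optimum changes by at most $1$. By Lemma~\ref{lem:prefix}(c), an update of a small item $i$ changes each zone by pages of volume $O((2d/\epsilon)^dv(i))$. An update of a large item changes each $T_j$ by $O(rH)$. By Lemma~\ref{lem:prefix}(b), it changes each zone by pages and cells of volume $O(rH)$. In both cases, Lemma~\ref{lem:zone} bounds the migration per used zone by $\Gamma^{O(1)}v(i)$.

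\emph{Competitiveness.} The height is at most $H\max\{|P|,n_J\}$. The choice of $J$ gives $n_JH\le(1+\epsilon)Y+2H$, and \eqref{eq:Y} completes the bound.

Only the first $J$ zones need to be stored, so the running time is polynomial.
\end{proof}

\subsection*{A Lower Bound}
The logarithm cannot be avoided. All smaller items may depart at any time, so the strip must always be roughly sorted by size. If larger and larger items arrive, the earlier ones have to be pushed upwards again and again.

\begin{theorem}\label{thm:striplb}
Let $d\ge2$, and consider a deterministic $\rho$-competitive algorithm with additive term $c$ for dynamic $d$-dimensional Hypercube Strip Packing. Let $C=\lceil\rho+c\rceil$ and let $n\ge2$ be even. If the algorithm has worst-case migration factor $M$ on all sequences whose optimum never exceeds $n$, then
\[
M\ge\tfrac14\bigl\lfloor\log_{4C+1}(n/2)\bigr\rfloor .
\]
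\end{theorem}
\begin{proof}
Fix an integer $k\ge2$ with $k^d>M$. In round $t=1,\dots,n$, exactly $k^{(n-t)d}$ cubes of side $k^{-(n-t)}$ arrive. The cubes of one round tile a unit cube. We say that an item of round $t$ has \emph{age} $j$ at the end of round $t+j-1$.

An item of age $j$ lies entirely below height $Cj$. To see this, suppose that all items from earlier rounds than its own depart at this moment. None of these departures can pay for moving the item. Afterwards the optimum is $j$, so the height is at most $\rho j+c\le Cj$.

Call the items of the first $n/2$ rounds \emph{early}. They have volume $n/2$ and reach every age up to $n/2$. Let $j_i=(4C+1)^i$ and consider an $i\ge0$ with $j_{i+1}\le n/2$. Let $X$ be the volume of the early items that do not move between the ages $j_i$ and $j_{i+1}$. Each of them lies below height $Cj_i$ at the end of at least $j_{i+1}-j_i=4Cj_i$ rounds. That part of the strip has volume $Cj_i$. Summing over all $n$ rounds gives $4Cj_iX\le nCj_i$, that is, $X\le n/4$.

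So early items of volume at least $n/4$ move between the ages $j_i$ and $j_{i+1}$. There are $\lfloor\log_{4C+1}(n/2)\rfloor$ such age intervals, and no move is counted twice. The total migrated volume is at most $Mn$, which proves the bound.
\end{proof}

In particular, even for squares, constant worst-case migration allows no constant ratio. With amortization, ratio $1+\epsilon$ needs only migration $O(1/\epsilon)$ in fixed dimension~\cite{BDGJK}.

\subsection*{The Static Case}
The lower bound relies on the possibility of departures. Without them, the pages need not be sorted.

\begin{theorem}\label{thm:static}
For every $d\ge2$ and $0<\epsilon\le1/2$, there is a deterministic $(1+\epsilon)$-competitive algorithm for $d$-dimensional Hypercube Strip Packing without departures whose worst-case migration factor and additive term are $(1/\epsilon)^{O(d\log d)}$. It runs in polynomial time for fixed $d$ and $\epsilon$.
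\end{theorem}
\begin{proof}
We treat the large items as above. Pages are never deleted. We assign them by Next Fit to containers of side $\delta$ and capacity $(1-\epsilon)\delta^d$, and place them with Lemma~\ref{lem:container}. Every container except the last holds volume at least $(1-2\epsilon)\delta^d$.

Fix an order of all cells that runs through the slabs from the bottom. The containers occupy the first free cells in this order, and a new container takes the next free cell. The arrival of a large item changes $O(r)$ slabs. It thus changes the set of cells to be occupied by a volume of $O(rH)$, and only containers of this total volume move. The migration factor is $\Gamma^{O(1)}$. The height is at most $\max\{H|P|,\ Y+1+H\}$, and \eqref{eq:Y} gives the ratio.
\end{proof}

For rectangles, the same model allows no ratio below $4/3$~\cite{JKKL}.

\end{document}
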